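# THE BEST CONSTANT IN A CSÁKI–FISCHER INEQUALITY FOR EVENTS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $\tau$ be the measure of dependence obtained by restricting the maximal correlation coefficient to indicator functions. Bradley showed that the join of two independent pairs of $\sigma$-fields can have a larger coefficient $\tau$ than either pair. Here it is proved that the coefficient of the join is at most $\pi^2/8$ times the larger of the two coefficients. An example shows that $\pi^2/8$ is best possible. For $n$ independent pairs, the worst factor is found exactly in the limit of weak dependence, and the best constant valid at all levels of dependence is shown to be $(\log n+\log\log n)/\pi+O(1)$.

## 1. Introduction

Many examples in the theory of strong mixing conditions are assembled from independent building blocks. One then needs to know how a measure of dependence behaves when the blocks are joined. This note treats that question for correlations of events.

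Let $(\Omega,\mathcal F,P)$ be a probability space. For $\sigma$-fields $\mathcal A,\mathcal B\subset\mathcal F$, put

$$\tau(\mathcal A,\mathcal B):=\sup|\mathrm{Corr}(I_A,I_B)|,\qquad
\psi(\mathcal A,\mathcal B):=\sup\frac{|P(A\cap B)-P(A)P(B)|}{P(A)P(B)},$$

where $A\in\mathcal A$, $B\in\mathcal B$, and $0/0:=0$. The maximal correlation $\rho(\mathcal A,\mathcal B)$ is defined like $\tau$, with all square-integrable random variables allowed in place of indicators.

Pairs $(\mathcal A_i,\mathcal B_i)$, $1\le i\le n$, will be called *independent* if the $\sigma$-fields $\mathcal A_i\vee\mathcal B_i$ are independent. The following results are due to Csáki and Fischer and to Peyre respectively.

**Theorem 1** ([2, Theorem 6.2], [7, Theorem 3.1]). (I) *For independent pairs, $\rho(\bigvee_i\mathcal A_i,\bigvee_i\mathcal B_i)=\max_i\rho(\mathcal A_i,\mathcal B_i)$.*

(II) *If $0<t\le1$ and $\tau(\mathcal A,\mathcal B)\le t$, then $\rho(\mathcal A,\mathcal B)\le t(1-\log t)$.*

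Bradley found a partial analog of (I) for $\tau$, and showed that the full analog is false.

**Theorem 2** ([1, Theorems 4 and 6]). (I) *For two independent pairs,*

$$\tau(\mathcal A_1\vee\mathcal A_2,\mathcal B_1\vee\mathcal B_2)\le\max\{\tau(\mathcal A_1,\mathcal B_1),\psi(\mathcal A_2,\mathcal B_2)\}.\tag{1.1}$$

(II) *For each $t\in(0,1)$ there are two independent pairs, each with $\tau=t$, whose join has $\tau>t$.*

The proof of (II) takes the first index at which a sequence of joins exceeds $t$, and it gives no estimate of the excess. Theorem 1 limits the increase to a factor $1-\log t$, which is unbounded. More recently, Drach, Berg, Ordentlich, and Shayevitz [3] bounded $\tau$ (their "binary maximal correlation") for products, in terms of the singular values and singular functions of one factor. The bounds below use only the coefficients $\tau$ of the factors.

The main result gives the exact price of replacing $\psi$ by $\tau$ in (1.1).

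**Theorem 3.** (I) *For any two independent pairs,*

$$\tau(\mathcal A_1\vee\mathcal A_2,\mathcal B_1\vee\mathcal B_2)\le\frac{\pi^2}{8}\max\{\tau(\mathcal A_1,\mathcal B_1),\tau(\mathcal A_2,\mathcal B_2)\}.\tag{1.2}$$

(II) *No smaller constant is possible, even for two pairs generated by identically distributed random vectors.*

For $n$ pairs and $0<t\le1$, let $T_n(t)$ be the supremum of $\tau(\bigvee_{i=1}^n\mathcal A_i,\bigvee_{i=1}^n\mathcal B_i)$ over all independent pairs with $\tau(\mathcal A_i,\mathcal B_i)\le t$ for every $i$. The best constant in the $n$-pair version of (1.2) is

$$C_n^*:=\sup_{0<t\le1}T_n(t)/t.$$

Let $\xi_1,\xi_2,\dots$ be independent random variables with density $\frac12(1+x^2)^{-3/2}$, and put

$$C_n:=n^{-1}\bigl(E|\xi_1+\dots+\xi_n|\bigr)^2.\tag{1.3}$$

**Theorem 4.** (I) *For every $n\ge1$, $\lim_{t\to0+}T_n(t)/t=C_n$.*

(II) *For every $n\ge1$ and $t\in(0,1]$,*

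$$T_n(t)\le C_nt+t^2(1-\log t)^2.\tag{1.4}$$

*Consequently $C_n\le C_n^*\le C_n+4/e$.*

(III) *As $n\to\infty$, both $C_n$ and $C_n^*$ equal $(\log n+\log\log n)/\pi+O(1)$.*

We shall see that $C_2=\pi^2/8$, so that $C_2^*=C_2$. The exact value of $C_n^*$ for $n\ge3$ is not determined here.

The example for Theorem 3(II) is constructed in Section 2. Theorem 3(I) is proved in Section 3, and Theorem 4 in Section 4. Throughout, we write

$$c:=\pi^2/8=1.23370\ldots,\qquad s(u):=\sqrt{u(1-u)},\qquad \xi(u):=s'(u).$$

The function $\xi$ is decreasing and integrable on $(0,1)$, and $\xi(1-u)=-\xi(u)$. If $U$ is uniform on $(0,1)$, then $\xi(U)$ has the law of $\xi_1$.

## 2. Proof of Theorem 3(II)

We give the construction for all $n$. For $t\in(0,1)$, put

$$\zeta:=\max\{-t^{-1/2},\min\{\xi,t^{-1/2}\}\}.$$

Then $1+t\zeta(u)\zeta(v)$ is a probability density on $(0,1)^2$ with uniform marginals. Let $(U_i,V_i)$, $1\le i\le n$, be independent vectors with this density.

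If a Borel set $A\subset(0,1)$ has measure $a\le1/2$, then $|\int_A\zeta|\le\int_0^a\zeta\le s(a)$. Taking complements gives $|\int_A\zeta|\le s(a)$ for every $a$. Since

$$\mathrm{Cov}(I_A(U_i),I_B(V_i))=t\int_A\zeta\int_B\zeta,$$

we have $0<\tau(\sigma(U_i),\sigma(V_i))\le t$.

The set $D:=\{u\in(0,1)^n:\sum_i\xi(u_i)>0\}$ has measure $1/2$. Expanding the product density shows that the events $\{(U_1,\dots,U_n)\in D\}$ and $\{(V_1,\dots,V_n)\in D\}$ have correlation

$$4\sum_{\emptyset\ne S\subset\{1,\dots,n\}}t^{|S|}\Bigl(\int_D\prod_{i\in S}\zeta(u_i)\,du\Bigr)^2\ \ge\ 4nt\Bigl(\int_D\zeta(u_1)\,du\Bigr)^2.$$

By dominated convergence and symmetry, as $t\to0$ the last integral tends to

$$\int_D\xi(u_1)\,du=\frac{E|\xi_1+\dots+\xi_n|}{2n}.\tag{2.1}$$

Hence

$$\liminf_{t\to0+}T_n(t)/t\ge C_n.\tag{2.2}$$

For $n=2$ we have $D=\{u_1+u_2<1\}$, and (2.1) equals $\int_0^1s=\pi/8$. Thus $C_2=8(\pi/8)^2=c$, and Theorem 3(II) follows.

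## 3. Proof of Theorem 3(I)

We shall bound the correlation of two events in two ways, in terms of three moments of a planar set. Two lemmas control those moments. Put

$$h_0:=\sqrt{c-1}=0.48342\ldots,\qquad\lambda:=(1-2h_0)/h_0^2=0.14184\ldots,$$

$$Q(x,y):=\int_0^{\pi/2}(x^2\sin^2\theta+y^2\cos^2\theta)^{1/2}\,d\theta.$$

**Lemma 5.** *Suppose $\alpha\ge\beta\ge0$ and $\alpha x+\beta y\le Q(x,y)$ for all $x,y\ge0$. Suppose also that $\alpha^2+\beta^2=1+h^2$ with $h>0$. Then $q:=\alpha-\beta$ satisfies*

$$2h+\lambda h^2\le1-q^2.\tag{3.1}$$

**Proof of Lemma 5.** Note that $\alpha\le Q(1,0)=1$, so $\beta>0$.

*Case 1: $\beta\le0.21$.* For $0<\varepsilon<0.07$, the substitution $z=\sin\theta$ gives

$$\begin{aligned}Q(1,\varepsilon)-1&=\int_0^{\pi/2}\frac{\varepsilon^2\cos^2\theta\,d\theta}{(\sin^2\theta+\varepsilon^2\cos^2\theta)^{1/2}+\sin\theta}\\
&\le\int_0^1\frac{\varepsilon^2\,dz}{\sqrt{z^2+\varepsilon^2}+z}\le\frac{\varepsilon^2}2\Bigl(\log\frac2\varepsilon+0.502\Bigr).\end{aligned}$$

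Apply the hypothesis with $x=1$ and $y=\varepsilon=\frac32\beta^2$. This yields

$$1-\alpha\ge\tfrac32\beta^3\Bigl[1-\tfrac34\beta\Bigl(\log\frac4{3\beta^2}+0.502\Bigr)\Bigr]\ge0.575\,\beta^3,$$

because the bracket decreases on $(0,0.21]$. With $\lambda_1:=1+\lambda$, it follows that $1-\alpha^2\ge1.146\,\beta^3\ge\lambda_1\beta^3$. Hence $h^2\le\beta^2(1-\lambda_1\beta)$, and

$$\begin{aligned}(h+\tfrac12\lambda_1h^2)^2-h^2&\le\lambda_1\beta^3(1-\lambda_1\beta)^{3/2}(1+\tfrac14\lambda_1\beta)\\
&\le\lambda_1\beta^3(1-\lambda_1\beta)\le(1-\alpha^2)(1-\beta^2)=\alpha^2\beta^2-h^2.\end{aligned}$$

Therefore $1-q^2=2\alpha\beta-h^2\ge2h+\lambda h^2$.

*Case 2: $\beta>0.21$.* Now $q<0.79$. For $0\le r\le1$, Parseval's identity gives the classical Gauss–Kummer series

$$\frac2\pi Q(1+r,1-r)=\frac2\pi\int_0^{\pi/2}|1-re^{2i\theta}|\,d\theta=\sum_{j\ge0}\binom{1/2}{j}^2r^{2j}.$$

The coefficients sum to $4/\pi$. So the series is at most $1+r^2/4+r^4/64+(3.9/512)r^6$.

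Put $z:=4q/\pi$, $v:=z^2/8<0.127$, and $r:=z(1-v)\in[0,1]$. From $\alpha+\beta+rq\le Q(1+r,1-r)$ we get

$$\frac2\pi(\alpha+\beta)\le1-\frac{z^2}4+\frac{z^4}{64}\bigl[2v+(1-v)^4+3.9v(1-v)^6\bigr].$$

Bounding each power of $1-v$ by its first three terms shows that the bracket is at most $1+1.9v-17.4v^2+58.5v^3$. This cubic is increasing, and is below $1.081$ at $v=0.127$. Thus, with $x:=q^2<5/8$,

$$\alpha+\beta\le\frac\pi2-\frac2\pi x+0.0698\,x^2.$$

Since $h^2=\frac12[(\alpha+\beta)^2+x]-1$, expansion gives

$$h^2-h_0^2(1-x)^2\le x\,(-0.0325+0.0786x-0.0444x^2+0.0025x^3).$$

The last factor increases on $[0,5/8]$ and is negative at $5/8$. Hence $h\le h_0(1-q^2)$, and

$$2h+\lambda h^2\le(2+\lambda h_0)h=h/h_0\le1-q^2.$$

Lemma 5 is proved.

For a Borel set $D\subset(0,1)^2$ of measure $a\in(0,1)$, define its *moments* by

$$(X,Y,Z):=\frac1{s(a)}\int_D\bigl(\xi(u_1),\ \xi(u_2),\ \xi(u_1)\xi(u_2)\bigr)\,du,\qquad w:=X^2+Y^2.\tag{3.2}$$

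**Lemma 6.** *One always has $w\le c$. If $w=1+y^2$ with $y>0$, then*

$$w+\tfrac14(1+2y)Z^2\le c.\tag{3.3}$$

**Proof of Lemma 6.** It is enough to prove the second assertion. Put $m:=2a-1$ and $p:=2s(a)$, so that $m^2+p^2=1$. Under the substitution $u_i=\sin^2(\theta_i/2)$, we have $\xi(u_i)=\cot\theta_i$. Hence, with $\mathbf n(\theta):=(\sin\theta,\cos\theta)^{\mathsf T}$,

$$M:=\begin{pmatrix}m&pY\\pX&pZ\end{pmatrix}=\frac14\int_0^\pi\!\!\int_0^\pi(2I_D-1)\,\mathbf n(\theta_1)\mathbf n(\theta_2)^{\mathsf T}\,d\theta_1d\theta_2.$$

Write $M=O_1\,\mathrm{diag}(\alpha,\beta)\,O_2$, with $O_1,O_2$ orthogonal and $\alpha\ge\beta\ge0$. For $x,y\ge0$ and $N:=O_1\,\mathrm{diag}(x,y)\,O_2$,

$$\alpha x+\beta y=\mathrm{tr}(N^{\mathsf T}M)\le\frac14\int_0^\pi\!\!\int_0^\pi|\mathbf n(\theta_1)^{\mathsf T}N\mathbf n(\theta_2)|\,d\theta_1d\theta_2=\frac12\int_0^\pi|N\mathbf n(\theta)|\,d\theta=Q(x,y).$$

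Now let $y=\sqrt{w-1}$ as in the statement, and put $\eta:=y^2+Z^2$. Then $\alpha^2+\beta^2=1+p^2\eta$, and

$$(\alpha-\beta)^2=m^2+p^2(X^2+Y^2+Z^2)-2|\det M|\ge(|m|-p|Z|)^2.$$

Lemma 5, with $h=p\sqrt\eta$, therefore gives

$$2\sqrt\eta\le p(1-Z^2-\lambda\eta)+2|m||Z|.$$

The expression in parentheses is positive, since $\sqrt\eta>|Z|$. By the Cauchy–Schwarz inequality, $4\eta\le(1-Z^2-\lambda\eta)^2+4Z^2$. Thus $2y\le1-Z^2-\lambda\eta$, that is,

$$(1+\lambda)Z^2\le1-2y-\lambda y^2=(h_0-y)(h_0^{-1}+\lambda y).$$

In particular $y\le h_0$, and so

$$(1+2y)(h_0^{-1}+\lambda y)\le2.14(1+2y)\le4(1+\lambda)(h_0+y).$$

The last two displays give $\frac14(1+2y)Z^2\le h_0^2-y^2=c-w$. Lemma 6 is proved.

**Proof of Theorem 3(I).** Since $\tau\le1$ always, it suffices to fix $t\in(0,1/c)$, assume that both pairs have $\tau\le t$, and show that their join has $\tau\le ct$. Put $L:=-\log t$ and $\Lambda:=t(1+L)$.

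**Step 1.** For $a,b\in[0,1]$, define

$$\tilde J(a,b):=ab+t\,s(a)s(b),\qquad J(a,b)=J_t(a,b):=\min\{a,b,\tilde J(a,b)\}.$$

The function $J$ is the distribution function of Peyre's "Chogosov law" [6][7]. We verify the facts about it that will be needed.

Put $\ell(x):=(1+\tanh x)/2$. Then $s(\ell(x))=1/(2\cosh x)$ and $\xi(\ell(x))=-\sinh x$. For $a=\ell(x)$ and $b=\ell(y)$,

$$J(a,b)=ab+s(a)s(b)\,k(x-y),\qquad k(z):=\min\{t,e^{-|z|}\}.\tag{3.4}$$

Define an increasing bijection $\phi$ of $[0,1]$ by $\phi(\ell(x)):=\ell(x+L)$. Then $J(a,b)=a$ if $b\ge\phi(a)$, and $J(a,b)=b$ if $a\ge\phi(b)$. In the band between these two curves, $J=\tilde J$.

As a function of $b$, the derivative $\partial J/\partial a$ equals $0$ below the band, $b+t\xi(a)s(b)$ in the band, and $1$ above it. In the band its derivative in $b$ is

$$1+t\sinh x\sinh y\ge1-t\sinh^2(L/2)>0.$$

Its jumps at the lower and upper edges are $b/(2a)$ and $(1-b)/(2(1-a))$.

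Thus $J$ is the distribution function of a symmetric probability measure $\mu$ on $(0,1)^2$, with uniform marginals, carried by the closed band. On the upper edge, parametrized as $(\ell(z),\ell(z+L))$, it has mass element

$$\frac{t\,dz}{4\cosh z\cosh(z+L)}.\tag{3.5}$$

The function $\tilde J$ is the distribution function of the finite *signed* measure $\tilde\mu$ with density $1+t\xi(u)\xi(v)$.

**Step 2.** Let $A\in\mathcal A_1\vee\mathcal A_2$ and $B\in\mathcal B_1\vee\mathcal B_2$. Since $B$ may be replaced by its complement, we need only bound their correlation from above. By approximating $A$ and $B$, we may take all four $\sigma$-fields to be finite.

Put $f_0:=P(A\mid\mathcal A_1)$ and $g_0:=P(B\mid\mathcal B_1)$. On each atom of $\mathcal A_1\vee\mathcal B_1$, the events $A$ and $B$ agree with events in $\mathcal A_2$ and $\mathcal B_2$ of probabilities $f_0$ and $g_0$. Put $f(u):=P(f_0\ge u)$ and $g(v):=P(g_0\ge v)$. The hypothesis on the second pair, followed by that on the first, gives

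$$\begin{aligned}P(A\cap B)&\le EJ(f_0,g_0)=\int P(f_0\ge u,\,g_0\ge v)\,d\mu(u,v)\\
&\le\int J(f(u),g(v))\,d\mu(u,v)=:S(f,g).\end{aligned}$$

Also $\int f=P(A)$ and $\int g=P(B)$. It therefore suffices to prove that

$$S(f,g)\le J_{ct}(a,b),\qquad a:=\textstyle\int f,\quad b:=\int g,\tag{3.6}$$

for all nonincreasing step functions $f,g:(0,1)\to[0,1]$.

**Step 3.** In proving (3.6), we may assume that

$$f_-:=\phi^{-1}\circ g\circ\phi\ \le\ f\ \le\ \phi\circ g\circ\phi^{-1}=:f_+.\tag{3.7}$$

Indeed, for $(u,v)$ in the band, $J(p,g(v))=p$ when $p\le f_-(u)$, and $J(p,g(v))=g(v)$ when $p\ge f_+(u)$. So replacing $f$ by $\max\{f,f_-\}$ raises $S$ and $a$ by the same amount. Replacing the result by its minimum with $f_+$ leaves $S$ unchanged and does not raise $a$. By Step 1, $J_{ct}$ is nondecreasing and $1$-Lipschitz in $a$. Neither replacement, therefore, decreases $S-J_{ct}(a,b)$.

Since $S\le\min\{a,b\}$, we may also assume $a,b\in(0,1)$, and it remains to show that

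$$\Gamma:=\frac{S(f,g)-ab}{t\,s(a)s(b)}\le c.\tag{3.8}$$

Let $X,Y,Z,w$ be the quantities (3.2) for the set $\{u_2<f(u_1)\}$. Let $X',Y',Z',w'$ be those for $\{v_2<g(v_1)\}$.

**Step 4.** The first bound is

$$\Gamma\le XX'+YY'+tZZ'.\tag{3.9}$$

Direct integration gives

$$\int\tilde J(f,g)\,d\tilde\mu=ab+t\,s(a)s(b)(XX'+YY'+tZZ').$$

Hence, with $R:=\tilde J-J\ge0$, inequality (3.9) is equivalent to

$$\int\tilde J(f,g)\,d(\tilde\mu-\mu)\ge-\int R(f,g)\,d\mu.\tag{3.10}$$

We prove this by writing $R$ as a mixture of indicators of rectangles. For $y>x+L$, define

$$H(x,y):=\frac{\cosh(y-L)}{\cosh y}\cdot\frac2{1+e^{y-L-x}}.$$

By (3.4), in that region,

$$R(\ell(x),\ell(y))=\frac{t(1-e^{x+L-y})}{4\cosh x\cosh y}=\frac t4\,H(x,y)\int_x^{y-L}\frac{dz}{\cosh^2z}.\tag{3.11}$$

The first factor of $H$ is positive and decreasing in $y$. The second is a decreasing convex function of $y-L-x>0$. Hence $H_{xy}\le0$. Moreover, the integral of $-H_{xy}$ over $(-\infty,x)\times(y,\infty)$ is $H(x,y)$.

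Let $\Pi$ be the positive measure on triples $(x_0,z,y_0)$ with $x_0<z<y_0-L$ having density

$$-\frac{t\,H_{xy}(x_0,y_0)}{4\cosh^2z}.$$

To each triple attach the rectangle $[u_0,u)\times[v,v_0)$, where

$$u_0=\ell(x_0),\quad u=\ell(z),\quad v=\ell(z+L),\quad v_0=\ell(y_0).$$

By (3.11), the $\Pi$-integral of the indicators of these rectangles equals $R$ above the band and $0$ elsewhere. The $z$-marginal of $\Pi$ is exactly (3.5). So $\Pi$ is finite, and its image under the corner $(u,v)$ is the restriction of $\mu$ to the upper edge.

The indicator of the rectangle is the distribution function of the signed measure

$$\Delta:=\delta_{(u_0,v)}-\delta_{(u,v)}-\delta_{(u_0,v_0)}+\delta_{(u,v_0)}.$$

Thus $\tilde\mu-\mu$ is the sum of $\int\Delta\,d\Pi$ and its reflection in the diagonal. We claim that

$$\int\tilde J(f,g)\,d\Delta\ge-R(f(u),g(v)).\tag{3.12}$$

Put $p:=f(u)\le p_0:=f(u_0)$ and $q:=g(v)\ge q_0:=g(v_0)$. We may assume both inequalities are strict, as otherwise the left side of (3.12) vanishes. By (3.7), $q\le\phi(p)$. Hence $p=\ell(x)$ and $q=\ell(y)$ for some real $x,y$ with $y-x\le L$.

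The left side of (3.12) equals

$$(p_0-p)(q-q_0)(1+t\alpha\beta),\tag{3.13}$$

where $\alpha$ and $\beta$ are the slopes of the chords of $s$ over $[p,p_0]$ and $[q_0,q]$. By concavity of $s$,

$$-e^x=-\frac{s(p)}{1-p}\le\alpha\le\frac{s(p)}p=e^{-x},$$

and likewise $-e^y\le\beta\le e^{-y}$. So $\alpha\beta\ge-e^{|x-y|}$. If $|x-y|\le L$, then (3.13) is nonnegative. Otherwise $x-y>L$, and (3.13) is at least

$$-(1-p)q(te^{x-y}-1)=-R(p,q).$$

This proves (3.12).

Integrating (3.12) against $\Pi$ gives, on the right, the $\mu$-integral of $-R(f,g)$ over the upper edge. Condition (3.7) is symmetric in $f$ and $g$, so the reflected measure is treated in the same way with the lower edge. Since $R\ge0$, adding the two estimates gives (3.10), and hence (3.9).

**Step 5.** On the mean-zero subspace of $L^2(0,1)$, define a self-adjoint operator $K$ by

$$\langle F,KG\rangle=\int F(u)G(v)\,d\mu.$$

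The functions $e_x:=(I_{(0,\ell(x)]}-\ell(x))/s(\ell(x))$ span a dense subspace, and

$$\langle e_x,e_y\rangle=e^{-|x-y|},\qquad\langle e_x,Ke_y\rangle=k(x-y).$$

Let $\nu:=\frac t2(\delta_{-L}+\delta_L+I_{[-L,L]}\,dz)$, a measure of total mass $\Lambda$. Integration shows that $k=e^{-|\cdot|}*\nu$. Hence $Ke_y=\int e_{y+z}\,\nu(dz)$. Each shift $e_y\mapsto e_{y+z}$ extends to an isometry, so $\|K\|\le\Lambda$. (This is Peyre's bound for $\mu$.)

Take $F:=(f-a)/s(a)$ and $G:=(g-b)/s(b)$. As $f$ is a nonincreasing step function, $F$ is a finite combination of the $e_x$ with nonnegative coefficients. Their sum is $X$, because $\int e_x\xi=1$. The same holds for $G$, with sum $X'$. In particular $\langle F,KG\rangle\le tXX'$.

Put $\kappa:=1.08$ if $t\le0.55$, and $\kappa:=1$ otherwise. We claim that

$$\langle F,KG\rangle\le t(1-\kappa t)XX'+t\Lambda\|F\|\,\|G\|.\tag{3.14}$$

For $\kappa=1$ this follows by writing $K=(1-t)K+tK$.

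Suppose $t\le0.55$. The function $k*\nu$ equals $t^2(1+L-|z|/2)$ for $|z|\le2L$, and $e^{-|z|}$ otherwise. It follows that $k*\nu*\nu$ decreases in $|z|$ for $|z|\ge L$, and that

$$(k*\nu*\nu)(z)=t^3\bigl[(1+L)^2-\tfrac14(2L+L^2+z^2)\bigr]\qquad(|z|\le L).$$

Since $\langle e_x,K^3e_y\rangle=(k*\nu*\nu)(x-y)$ and $(1+L)^2>2.5$,

$$\langle F,K^3G\rangle\le t\Lambda^2\Bigl[\frac34+\frac1{4(1+L)^2}\Bigr]XX'\le\frac{t\Lambda^2}{\kappa^2}XX'.$$

The polynomial $\chi(z):=(3z-z^3)/2$ satisfies $|\chi|\le1$ on $[-2,2]$, so $\|\chi(\kappa K/\Lambda)\|\le1$. Now (3.14) follows from the identity

$$K=\bigl(1-\tfrac32\kappa t\bigr)K+\frac{t\kappa^3}{2\Lambda^2}K^3+t\Lambda\,\chi(\kappa K/\Lambda),$$

whose three coefficients are positive.

**Step 6.** The second bound is

$$\Gamma\le\Lambda+\Bigl(1-\frac{\Lambda+\kappa t}2\Bigr)(XX'+YY').\tag{3.15}$$

Put $F_1:=s(f)/s(a)-Y$ and $G_1:=s(g)/s(b)-Y'$. Both have mean zero. As in Bradley's proof of (1.1), we use the identity $\int(f-a)^2+\int f(1-f)=a(1-a)$. It says that

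$$\|F\|^2+\|F_1\|^2+Y^2=1,$$

and similarly for $g$. From $J\le\tilde J$, (3.14), and the Cauchy–Schwarz inequality,

$$\begin{aligned}\Gamma&\le t^{-1}\langle F,KG\rangle+YY'+\langle F_1,KG_1\rangle\\
&\le(1-\kappa t)XX'+YY'+\Lambda\bigl(\|F\|\,\|G\|+\|F_1\|\,\|G_1\|\bigr)\\
&\le(1-\kappa t)XX'+(1-\Lambda)YY'+\Lambda.\end{aligned}$$

Now $S(f,g)=P(U_2<f(U_1),\,V_2<g(V_1))$, where $(U_1,V_1)$ and $(U_2,V_2)$ are independent with law $\mu$. Reflect both sets $\{u_2<f(u_1)\}$ and $\{v_2<g(v_1)\}$ in the diagonal. Up to null sets, they remain regions under nonincreasing step functions. The number $\Gamma$ is unchanged, while $(X,X')$ and $(Y,Y')$ are exchanged.

The last estimate did not use (3.7), so it applies to the reflected sets too. Averaging the two estimates gives (3.15). Note that the coefficient of $XX'+YY'$ there is nonnegative.

**Step 7.** By Lemma 6, $XX'+YY'\le(w+w')/2\le c$. There are three cases. In the last two, put $y_*:=\max\{0,2t-\frac12\}$.

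*Case 1: $t\ge1/2$.* By (3.15), $\Gamma\le c$ provided that $1+L\le\kappa c/(2-c)$. Here $c/(2-c)>1.6$. For $t>0.55$ we have $1+L<1.6$. For $1/2\le t\le0.55$ we have $1+L<1.7<1.08\cdot1.6$. So (3.8) holds.

*Case 2: $t<1/2$, and both $w$ and $w'$ exceed $1+y_*^2$.* Since $t\le\frac14(1+2y_*)$, Lemma 6 gives $w+tZ^2\le c$ and $w'+tZ'^2\le c$. Now (3.8) follows from (3.9) and the Cauchy–Schwarz inequality.

*Case 3: $t<1/2$, and $\min\{w,w'\}\le1+y_*^2$.* Then $XX'+YY'\le\gamma:=1.1169+y_*^2/2$. By (3.15),

$$\Gamma\le\gamma(1-0.54t)+\Lambda(1-\gamma/2).\tag{3.16}$$

If $t\le1/4$, then $\gamma=1.1169$, and $\Lambda\le\frac14+t\log4$ by concavity. So (3.16) gives $\Gamma<1.23$.

If $1/4<t<1/2$, write $t=\frac38+d$, where $|d|<\frac18$. Then $\gamma=1.14815+\frac12d+2d^2$. The second derivative of $t(1-\log t)$ is at most $-2$ in this range, so $\Lambda\le0.7429+0.981d-d^2$. Substituting in (3.16), and using $d^4\le d^2/64$, we obtain

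$$\Gamma\le1.2321+0.011d-0.07d^2-1.811d^3.$$

For $d\ge0$ this is at most $1.2321+0.011/8<1.2335$. For $d<0$ it is at most $1.2321+|d|(0.157|d|-0.011)<1.2333$. Both bounds are below $c$.

Thus (3.8) holds in all cases, and Theorem 3(I) is proved.

## 4. Proof of Theorem 4

The next lemma extends the first assertion of Lemma 6 to $n$ dimensions. Its proof compares weighted sums by means of a Gaussian mixture representation, as in Eskenazis, Nayar, and Tkocz [4]. It then uses the single-crossing argument of Karlin and Novikoff [5].

**Lemma 7.** *If a Borel set $D\subset(0,1)^n$ has measure $a$, then*

$$\sum_{i=1}^n\Bigl(\int_D\xi(u_i)\,du\Bigr)^2\le C_n\,a(1-a).$$

**Proof of Lemma 7.** Fix real $b_i$ with $\sum b_i^2=1$. Regard $W:=\sum b_i\xi(u_i)$ as a random variable on $(0,1)^n$.

Let $\eta_1,\dots,\eta_n$ be standard exponential variables, and let $G$ be normal with mean $0$ and variance $1/2$, all independent. Integration shows that $G\eta_1^{-1/2}$ has the law of $\xi_1$. Hence $W$ has the law of $GR$, where

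$$R:=\Bigl(\sum_ib_i^2/\eta_i\Bigr)^{1/2}.$$

The quantity $\omega:=E|W|=ER/\sqrt\pi$ is a symmetric concave function of $(b_1^2,\dots,b_n^2)$. It is therefore largest for equal weights. This gives

$$\omega^2\le C_n=\frac1\pi\Bigl[E\Bigl(\frac1n\sum_{i=1}^n\frac1{\eta_i}\Bigr)^{1/2}\Bigr]^2.\tag{4.1}$$

The function $(\sum b_i^2/x_i)^{-1}$ is concave on $(0,\infty)^n$. By Prékopa's theorem [8] that marginals of log-concave functions are log-concave, $z\mapsto\log P(R^{-2}>z)$ is concave on $[0,\infty)$. It vanishes at $0$. Hence $r^2\log P(R<r)$ is nondecreasing in $r>0$.

The variable $R_0:=\omega\eta_1^{-1/2}$ satisfies $r^2\log P(R_0<r)=-\omega^2$ and $ER_0=ER$. So the function $d(r):=P(R<r)-P(R_0<r)$ has integral zero, and changes sign at most once, from negative to positive. For every convex Lipschitz function $\Phi$, it follows that

$$E\Phi(R_0)-E\Phi(R)=\int_0^\infty\Phi'(r)\,d(r)\,dr\ge0.$$

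Take $\Phi(r)=E|rG-z|$, for a real number $z$. Since $E|\xi_1-z|=\sqrt{1+z^2}$,

$$E|W-z|\le E|\omega\xi_1-z|\le\sqrt{C_n+z^2}.$$

Consequently

$$2\int_DW=E[(2I_D-1)(W-z)]+z(2a-1)\le\sqrt{C_n+z^2}+z(2a-1).$$

The infimum of the right side over $z$ is $2\sqrt{C_na(1-a)}$. Taking the supremum over $(b_i)$ proves Lemma 7.

**Proof of Theorem 4.**

**Step 1.** We first prove (1.4). As before, take the $\sigma$-fields to be finite, and put $\Lambda:=t(1-\log t)$. Let $A\in\bigvee\mathcal A_i$ and $B\in\bigvee\mathcal B_i$ have probabilities $a$ and $b$. Put $f_i:=P(A\mid\mathcal A_i)$ and $g_i:=P(B\mid\mathcal B_i)$.

We separate the terms of first order from the others; a similar splitting is used in [3]. Let $I_A=\sum_SF_S$ and $I_B=\sum_SG_S$ be the Hoeffding decompositions, indexed by $S\subset\{1,\dots,n\}$. Thus $F_S$ lies in the tensor product of the mean-zero subspaces of $L^2(\mathcal A_i)$, $i\in S$, and similarly for $G_S$.

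By independence, $EF_SG_{S'}=0$ for $S\ne S'$. Hilbert space operator norms multiply under tensor products, so Theorem 1(II) gives $|EF_SG_S|\le\Lambda^{|S|}\|F_S\|\,\|G_S\|$. Hence

$$|\mathrm{Cov}(I_A,I_B)|\le\sum_i|\mathrm{Cov}(f_i,g_i)|+\Lambda^2s(a)s(b).\tag{4.2}$$

Write $f_i=\int_0^1I(f_i>p)\,dp$, and similarly for $g_i$. This gives $|\mathrm{Cov}(f_i,g_i)|\le tN_iN_i'$, where

$$N_i:=\int_0^1s(P(f_i>p))\,dp,\qquad N_i':=\int_0^1s(P(g_i>p))\,dp.$$

Represent the atoms of $\mathcal A_i$ by consecutive subintervals of $(0,1)$ of the same measures, in order of decreasing $f_i$. Then $A$ corresponds to a set $D\subset(0,1)^n$ of measure $a$, and $N_i=\int_D\xi(u_i)\,du$. By Lemma 7, $\sum N_i^2\le C_ns(a)^2$. Likewise $\sum N_i'^2\le C_ns(b)^2$. Now (1.4) follows from (4.2) and the Cauchy–Schwarz inequality.

Part (I) follows from (1.4) and (2.2). The rest of part (II) follows from part (I) and the inequality $t(1-\log t)^2\le4/e$ on $(0,1]$.

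**Step 2.** It remains to estimate $C_n$. For $0<z\le1$, splitting the integral at $z$ and $1$ shows that

$$\int_0^\infty(1-e^{-z/x})e^{-x}\,dx=z\log(1/z)+O(z).$$

The same estimate therefore holds for $\Psi(z):=-\log Ee^{-z/\eta_1}$.

Put $l:=\log n$ and $b:=1+(\log l)/l$. We use the identity

$$\sqrt v=\frac1{2\sqrt\pi}\int_0^\infty(1-e^{-vx})x^{-3/2}\,dx.\tag{4.3}$$

Together with (4.1), it gives

$$\sqrt{\pi C_n/l}=\frac1{2\sqrt\pi}\int_0^\infty\bigl(1-e^{-n\Psi(x/(nl))}\bigr)x^{-3/2}\,dx.\tag{4.4}$$

For large $n$, uniformly in $0<x\le l^2$,

$$n\Psi(x/(nl))=bx-\frac{x\log x}l+O(x/l)\ \ge\ x/2.$$

In this range the exponential in (4.4) therefore differs from $e^{-bx}$ by $O(e^{-x/2}x(1+|\log x|)/l)$. The range $x>l^2$ contributes $O(1/l)$ to each of (4.3) and (4.4).

Comparing (4.4) with (4.3) at $v=b$ gives $\sqrt{\pi C_n/l}=\sqrt b+O(1/l)$. Hence

$$\pi C_n=\log n+\log\log n+O(1).$$

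With part (II), this proves part (III), and Theorem 4 is established.
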